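# The Price of Hierarchy: Time–Risk Trade-offs in Additive Modeling with Structural Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong hierarchy confines the interactions of an additive model to a few selected features. This lowers the minimax risk but makes fitting combinatorial. We ask how much of the gain a given amount of computation can collect. For $p$ features and an orthonormal design, we find an explicit curve $r^*(\delta)$ for the leading constant of the worst-case risk. An estimator running in time $p^{O(p^\delta)}$ comes arbitrarily close to it, and no estimator of coordinate degree $p^{\delta}$ does better. The curve can stay flat far beyond polynomial time before falling to the minimax value. We also show that the gated objective of GRAND-SLAMIN, solved exactly and tuned by an oracle, lies strictly above the curve: its strong hierarchy gate achieves only the minimax risk of *weak* hierarchy. The main tool is a low-degree estimation bound based on fractional moments of the likelihood ratio, with the sharp exponent of the degree. Our upper bound extends to random designs with far fewer samples than candidate interactions.

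## 1 Introduction

Additive models with pairwise interactions are popular because every term can be plotted. In regression they read

$$y=\sum_{j\in[p]}f_j(x_j)+\sum_{\{j,l\}\in\mathcal I}f_{jl}(x_j,x_l)+\sigma\varepsilon,\qquad\varepsilon\sim N(0,1),\tag{1}$$

where $\mathcal I$ is the set of all pairs. Since $|\mathcal I|$ is large, one usually asks for sparsity together with hierarchy. Under *weak* hierarchy every selected interaction has a selected parent feature. Under *strong* hierarchy both parents are selected.

Ibrahim, Afriat, Behdin and Mazumder [12] encode these rules with binary variables. They multiply $f_j$ by $z_j$, multiply $f_{jl}$ by

$$\text{weak: }\ (z_j+z_l-z_jz_l)z_{jl}\qquad\text{or}\qquad\text{strong: }\ z_jz_lz_{jl},\tag{2}$$

and penalize the variables that are switched on. They motivate hierarchy partly by its statistical benefits, and point out that it complicates the optimization. Their theory covers only the model without hierarchy.

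This leaves two questions. (i) How much of the benefit does the gated objective collect? (ii) How much computation does the rest require? Hierarchy changes the number of admissible models, which enters the risk through a logarithm. So when the sparsity is a power of $p$, both questions concern the leading constant.

**Contributions.**

1. We determine the worst-case risk of the gated objective under optimal tuning. It is the same for both gates in (2) (Theorem 1).
2. For every time budget between polynomial time and the budget that suffices for minimaxity, we give an estimator with a strictly smaller, explicit risk (Theorem 2).
3. We prove a matching low-degree lower bound at every budget, for every polynomial growth of the number of active features and their average number of interactions (Theorem 3).
4. We extend the upper bound to random designs (Theorem 4).

## 2 Related Work

**Structural Constraints.** Convex penalties for hierarchy appear in [2, 15, 17]. With $k$ active features, $s$ interactions and $n$ samples, She, Wang and Jiang [17] obtain error $O(\sigma^2(k+s)\log p/n)$. Ye and Yang [19] find the minimax rates under weak and strong hierarchy up to constants, using exhaustive search. Neither work gives computational lower bounds.

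**Dense subgraphs and rare signals.** Our search adapts the log-density algorithm of Bhaskara et al. [1]. The alternation between expanding a set and intersecting it with a neighborhood is theirs. So is the idea of spending subexponential time to guess many vertices at once. Thresholding above the signal amplitude is familiar from sparse detection [7, 13].

**Low-degree bounds.** Schramm and Wein [16] introduced low-degree bounds for estimation. Sohn and Wein [18] sharpened them with dual certificates, a strategy we follow; see also [10]. Their planted dense subgraph bound is governed by a $\chi^2$ divergence. Dhawan, Mao and Wein [5] reach the log-density threshold for *detection* by conditioning. Coordinate degree comes from [11, 14]. A trade-off between subexponential time and signal strength in sparse PCA is given in [6].

Table 1 places our results among these.

*Table 1: Worst-case risk in units of $2\sigma^2s\log p/n$, for $k=p^\kappa$ and $s=kp^\gamma$.*

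| Method or benchmark | Risk | $\kappa=\frac12,\ \gamma=\frac1{16}$ |
|---|---|---|
| Minimax without hierarchy, scalar effects [8] | $2-\kappa-\gamma$ | 23/16 |
| Convex penalty [17] | $O(1)$ | |
| Exhaustive search [19] | $O(\kappa-\gamma)$ | |
| Gated objective, either gate (Theorem 1) | $1-\gamma$ | 15/16 |
| Time $p^{O(p^\delta)}$ (Theorem 2) | $r^*(\delta)$ | 9/16 for $\delta\le\frac13$; 7/16 from $\delta=\frac37$ |

## 3 Problem Formulation

### 3.1 Model and risk

Each main effect lies in a given linear space of dimension $d$, and each interaction in one of dimension $d^2$, with $d$ fixed. Examples are splines and soft trees with frozen splits. Except in Theorem 4, the basis functions are orthonormal on the design. The rescaled empirical coefficients are then sufficient and satisfy

$$Y_e=\theta_e+Z_e,\qquad e\in[p]\cup\mathcal I,$$

with independent standard Gaussian blocks $Z_e$. The prediction error is $\sigma^2\|\hat\theta-\theta\|^2/n$.

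Fix $0<\gamma<\kappa<1$, put $k=\lfloor p^\kappa\rfloor$ and $s=\lfloor kp^\gamma\rfloor$, and let $p\to\infty$. We treat $\kappa,\gamma,\sigma$ as known. The class $\Theta$ consists of all $\theta$ supported on some $S\cup E^*$, where $S\subseteq[p]$, $|S|\le k$, and $E^*$ is a set of at most $s$ pairs inside $S$. In $\Theta_{\rm weak}$ the pairs need only meet $S$. The graph $E^*$ and the amplitudes are arbitrary. Define

$$\mathcal R(\hat\theta)=\sup_{\theta\in\Theta}\frac{\mathbb E\|\hat\theta-\theta\|^2}{2s\log p}.$$

By Fatou's lemma, requiring the main effects in $S$ to be nonzero does not change this supremum.

### 3.2 Two classes of estimators

**Gated estimators.** With squared loss, Problem (8) of [12] becomes the maximization of

$$\Psi(V,F)=\sum_{j\in V}(\|Y_j\|^2-\lambda)+\sum_{e\in F}(\|Y_e\|^2-\lambda').\tag{3}$$

Each pair in $F$ must meet $V$ (weak gate) or lie inside $V$ (strong gate). The estimate equals $Y$ on $V\cup F$ and zero elsewhere. We allow all $\lambda,\lambda'\ge0$, which includes the range $\lambda'\ge\lambda$ of [12].

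**Low-degree estimators.** A function has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ blocks $Y_e$ and are square-integrable under every $\theta$. An estimator has degree at most $D$ if all its coordinates do. This includes degree-$D$ polynomials applied after blockwise thresholding.

## 4 Efficient Estimation

The estimator has a budget $\delta\ge0$ and constants $0<\eta<r<b\le1$, chosen in Sec. A.1. Put

$$\tau_a=\sqrt{2a\log p},\qquad q=p^{\eta-b},\qquad\Lambda=\log^2p,\qquad M=6\Lambda.$$

**Screening.** Form the graph $G=\{e\in\mathcal I:\|Y_e\|\ge\tau_b\}$. At this high threshold, most true interactions of size $\tau_r$ are lost. We use $G$ only to find features.

**Search.** In the current graph, let $\Gamma(W)$ be the set of vertices with a neighbor in $W$, and let $B(W)=\{v:|\Gamma(v)\cap W|>Mq|W|\}$. Visit every set obtainable from a singleton by at most $\lceil2/\eta\rceil+1$ moves of the forms

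$$W\to\Gamma(W),\qquad W\to B(W),\qquad W\to W\cap\Gamma(J)\quad(|J|\le\lceil p^\delta\rceil).$$

Stop when one of the following tests returns a list of adjacent pairs.

- **(T1)** If a vertex has degree above $Mpq$, return its edges.
- **(T2)** If $q|W|\le1$, form the bipartite adjacency graph between a copy of $W$ and a copy of $[p]$. Repeatedly delete vertices of degree at most $M$, and return the remaining pairs, if any.
- **(T3)** If $q|W|>1$ and $q|B(W)|>1$, return the adjacent pairs in $W\times B(W)$.

**Feature selection.** Start with $\hat S=\emptyset$ and zero scores. Run the search on $G$ with the edges inside $\hat S$ deleted. Divide one unit of score equally among the returned pairs, giving each share to an endpoint outside $\hat S$. Add to $\hat S$ every vertex whose score has reached 1. Repeat until the search returns nothing, for at most $4k$ rounds.

**Final fit.** Set $\hat\theta_e=Y_e$ if $\|Y_e\|>6\sqrt{\log p}$, or if $e$ is a pair inside $\hat S$ with $\|Y_e\|\ge\tau_r$. Set all other blocks to zero.

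The running time is $p^{O(p^\delta/\eta)}$, which is polynomial when $\delta=0$.

## 5 Statistical Theory

**Model Setup.** For $0\le\delta\le\kappa-\gamma$, define

$$\nu=\frac{\kappa-\delta}{1-\delta},\qquad g=\min\{\nu,\sqrt\gamma\},\qquad r^*(\delta)=\max\Big\{\kappa-\gamma,\ (1-g)\Big(1-\frac\gamma g\Big)\Big\}.\tag{4}$$

This function is continuous and nonincreasing, and $r^*(\kappa-\gamma)=\kappa-\gamma$.

We use a classical fact [8]. For $N$ unit-variance normal means, at most $s$ of them nonzero, the minimax squared error is $(2+o(1))s\log(N/s)$ when $s\to\infty$ and $s/N\to0$. Fix $S$ and take $N=\binom k2$ or $N=k(p-k)$. This shows that every estimator has asymptotic normalized risk at least $\kappa-\gamma$ on $\Theta$, and at least $1-\gamma$ on $\Theta_{\rm weak}$.

**Main Results.** We begin with the gated objective.

**Theorem 1.** *Let $\hat\theta$ come from an exact maximizer of (3), with either gate.*

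1. *We have $\liminf\mathcal R(\hat\theta)\ge1-\gamma$, even if $\lambda,\lambda'$ depend on $Y$ and $\theta$.*
2. *If $1-\gamma<r<1$, $\lambda=p^\gamma$ and $\lambda'=\tau_r^2$, then $\limsup\mathcal R(\hat\theta)\le r$. For the weak gate this also holds over $\Theta_{\rm weak}$.*

Thus $1-\gamma$ is the minimax constant of weak hierarchy, and the strong gate cannot improve on it. Since $r^*(0)<1-\gamma$, the next theorem does better in polynomial time. The ratio $(1-\gamma)/r^*(0)$ is unbounded as $\gamma\uparrow\kappa$.

**Theorem 2.** *Let $0\le\delta\le\kappa-\gamma$ and $\epsilon>0$. With suitable constants, the estimator of Sec. 4 runs in time $p^{O(p^\delta)}$ and satisfies $\limsup\mathcal R(\hat\theta)\le r^*(\delta)+\epsilon$.*

**Theorem 3.** *Let $0\le\delta\le\kappa-\gamma$. Every sequence of estimators of degree at most $p^{\delta+o(1)}$ satisfies $\liminf\mathcal R(\hat\theta)\ge r^*(\delta)$.*

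By (4), there is a gap $r^*(0)>\kappa-\gamma$ whenever $\kappa<1/2$. For $\kappa\ge1/2$ there is one exactly when $2\sqrt\gamma<1-\sqrt{2\kappa-1}$. When there is a gap, the curve has up to three parts.

- **Plateau.** If $\kappa>\sqrt\gamma$, it equals $(1-\sqrt\gamma)^2$ until $\delta=(\kappa-\sqrt\gamma)/(1-\sqrt\gamma)$. This value is the detection boundary [7, 13] for the $p^\gamma$ interactions of a single feature.
- **Descent.** It then decreases strictly, as $(1-\nu)(1-\gamma/\nu)$.
- **Minimaxity.** It reaches $\kappa-\gamma$ at $\delta^*=(\kappa-g^*)/(1-g^*)$, where $g^*$ is the smaller root of $g^2-(1+2\gamma-\kappa)g+\gamma$. Exhaustive search over $S$ corresponds to the larger exponent $\kappa$.

Orthonormality on the design forces $n\gtrsim p^2$. The upper bound does not need it.

**Theorem 4.** *Draw $n\ge sp^{c}$ i.i.d. samples from (1), for a fixed $c>0$, with independent features. Suppose the main effects have known, uniformly bounded bases $\psi_j(x_j)\in\mathbb R^d$ with mean zero and identity covariance, and the interactions have bases $\psi_{jl}=\psi_j\psi_l^\top$. For $\delta,\epsilon$ as in Theorem 2, an estimator running in time $\mathrm{poly}(n)\,p^{O(p^\delta)}$ satisfies*

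$$\|\hat f-f\|_{L^2}^2\le(r^*(\delta)+\epsilon)\,\frac{2\sigma^2s\log p}{n}$$

*with probability tending to one, uniformly over regression functions $f$ with coefficients in $\Theta$.*

**Discussion of previous work.** Theorem 3 rests on Lemma A.4, which uses a moment of order $t\in(1,2]$ of the likelihood ratio. The case $t=2$ is a $\chi^2$ condition of the kind in [18], and here it gives nothing beyond the minimax bound. The whole gap comes from $t<2$.

The lemmas also give the corresponding trade-off for planted dense subgraph. In $G(p,p^{-b})$, with $0<b\le1$, plant a random graph with order $p^\kappa$ vertices and degree of order $p^\gamma$. Suppose $\nu\le1/2$. Lemma A.1 locates the planted edges in time $p^{O(p^\delta)}$ if $\gamma>\nu(1-b)$. Lemma A.4, with $t=1/(1-\nu)$, shows that degree $p^\delta$ has vanishing correlation with them if $\gamma<\nu(1-b)$. We know of no earlier estimation bound that matches the subexponential log-density search in this way.

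## 6 Conclusion

In the worst case, the gated objective collects only the benefit of weak hierarchy. Formula (4) describes how the remaining benefit is released as the computational budget grows.

Theorem 3 is unconditional as a statement about degree. Reading it as a bound on running time is the low-degree heuristic, which is not universally valid [3], and we do not claim that our algorithm itself has low degree. The lower bounds concern orthonormal designs and linear spaces of shape functions. Theorem 1 concerns the exact binary program and says nothing about SGD on its smoothing. Our search has a large exponent, and a practical version remains to be found.

# Supplementary Material

## A Proofs of Main Results

### A.1 Preliminaries

Throughout, $p$ is sufficiently large. Constants may depend on the fixed parameters, and all bounds are uniform in $\theta$.

**Exponents.** As $\delta$ increases from $0$ to $\kappa-\gamma$, $\nu$ decreases from $\kappa$ to $\gamma/(1-\kappa+\gamma)$. Hence $\gamma<g\le\nu\le\kappa$. Also $1-\gamma/\nu\ge\kappa-\gamma$, with equality at the right endpoint, which gives $r^*(\kappa-\gamma)=\kappa-\gamma$.

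Put $b=(1-\gamma/g)/(1-g)$. Either $g=\sqrt\gamma$ and $b=1$, or $g=\nu$ and $b<1$. In both cases

$$\kappa-\gamma<b\le1,\qquad\gamma-\nu(1-b)=g^2b,\qquad(1-g)(1-\gamma/g)=(1-g)^2b.$$

So we may choose any $r\in(r^*(\delta),b)$, and then $\omega:=(\sqrt b-\sqrt r)^2<g^2b$. Choose $\eta>0$ with

$$\eta<r-(\kappa-\gamma),\qquad\omega+4\eta\le g^2b.$$

The quantity $\Delta=(pq)^\nu p^\eta$ then satisfies

$$\Delta\,p^{\omega+\eta}\le p^{\gamma-\eta},\qquad p^\eta\le\Delta\le p^{\kappa-\delta}.\tag{A.1}$$

**Definition A.1.** For a graph $N$ on $[p]$, let $N(A,B)$ count the adjacent ordered pairs in $A\times B$. Call $N$ *$q$-sparse* if its degrees are at most $\Lambda pq$ and

$$N(A,B)\le\Lambda(q|A||B|+|A|+|B|)\quad\text{for all }A,B\subseteq[p].$$

We write $N_a=\{e\in\mathcal I:\|Z_e\|\ge\tau_a\}$ and $\Sigma=\sum_{e\in S\cup E^*}\|Z_e\|^2$.

### A.2 Technical Lemmas

The first lemma is deterministic. It holds for any $q\in[1/p,1]$ with $\Delta=(pq)^\nu p^\eta\le p^{\kappa-\delta}$.

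**Lemma A.1.** *Suppose $|S|\le k$ and the edges of $G$ not inside $S$ form a $q$-sparse graph. Then $|\hat S|\le4k$, and at most $k\Delta$ edges of $G$ lie inside $S$ but not inside $\hat S$.*

*Proof.* A list returned by (T2) or (T3), with sides $A,B$, has more than $2\Lambda(q|A||B|+|A|+|B|)$ pairs. A list returned by (T1) has more than $2\Lambda pq$. So at least half of every list lies inside $S$, and each round gives $S$ a score of at least $1/2$. Every score stays below 2. There are therefore fewer than $4k$ successful rounds, so $|\hat S|\le4k$ and the last search returns nothing.

Let $G'$ be the graph in that search, and suppose it has more than $k\Delta$ edges inside $S$. Repeatedly deleting vertices of degree at most $\Delta$ leaves a nonempty $K\subseteq S$ that induces minimum degree above $\Delta$.

For each visited $W$ with $q|W|\le1$, the failure of (T2) gives

$$G'(A,B)\le M(|A|+|B|)\qquad(A\subseteq W,\ B\subseteq[p]).\tag{A.2}$$

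To see this, charge each pair to the endpoint deleted first.

Define $\Phi(W)=|W\cap K|/|W|^\nu$. We claim that if $U=W\cap K$ is nonempty, some move multiplies $\Phi$ by at least $p^{\eta/2}$.

*Case 1: $q|W|\le1$.* Take $W'=\Gamma(W)$. The failure of (T1) gives $|W'|\le Mpq|W|$. Since $G'(U,W'\cap K)\ge\Delta|U|$, (A.2) gives $|W'\cap K|\ge\Delta|U|/(2M)$. So $\Phi$ grows by a factor of at least $p^\eta/(2M^2)$.

*Case 2: $q|W|>1$, and at least half of $U$ has $\Delta/2$ or more neighbors in $K\cap B(W)$.* Take $W'=B(W)$. The failure of (T3) gives $|W'|\le1/q<|W|$. Applying (A.2) to $W'$ gives $|W'\cap K|\ge\Delta|U|/(8M)$. The factor is at least $p^\eta/(8M)$.

*Case 3: $q|W|>1$, and at least half of $U$ has $\Delta/2$ or more neighbors in $K\setminus B(W)$.* Form $J$ from $\lceil p^\delta\rceil$ independent uniform draws from $K\setminus B(W)$. Each of these vertices of $U$ lies in $\Gamma(J)$ with probability at least

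$$1-\exp(-\Delta p^{\delta-\kappa}/2)\ge\Delta p^{\delta-\kappa}/4.$$

So for some $J$, the set $W'=W\cap\Gamma(J)$ has $|W'\cap K|\ge\Delta p^{\delta-\kappa}|U|/8$. As $J$ avoids $B(W)$, we have $|W'|\le2p^\delta Mq|W|$. Since $\nu(1-\delta)=\kappa-\delta$, the factor is at least $p^\eta/(16M)$.

This proves the claim. A singleton of $K$ has $\Phi=1$, so $\lceil2/\eta\rceil$ moves give $\Phi\ge p$. This contradicts $\Phi\le p^{1-\nu}$. ∎

**Lemma A.2.** *Fix $0<\eta<a\le1$. With probability $1-O(p^{-10})$, we have $\max_e\|Z_e\|\le6\sqrt{\log p}$ and $N_a$ is $p^{\eta-a}$-sparse.*

*Proof.* For every fixed $a'>0$ we have $\mathbb P(\|Z_e\|\ge\tau_{a'})=p^{-a'+o(1)}$. Taking $a'=18$ gives the first claim.

A binomial variable exceeds $y$ with probability at most $2^{-y}$ when $y$ is at least six times its mean. So a given degree bound fails with probability at most $2^{-\Lambda}$. The bound for a given nonempty $(A,B)$ fails with probability at most $2^{-\Lambda(|A|+|B|)/2}$. There are at most $p^{|A|+|B|}$ pairs of given sizes, so a union bound finishes the proof. ∎

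Call an interaction *large* if $\|\theta_e\|\ge\tau_r$. Let $\deg_j$ count the large interactions at $j$, and let $\deg'_j$ count those that belong to $G$. Put

$$\Xi=\sum_j\deg_j\,\mathbf 1\{\deg_j'<p^{-\omega-\eta}\deg_j\}.$$

**Lemma A.3.** *Let $\theta\in\Theta$. Let $Z$ be any array such that $\max_e\|Z_e\|\le6\sqrt{\log p}$ and $N_a$ is $p^{\eta-a}$-sparse for $a\in\{r,b\}$. Then the estimator of Sec. 4 satisfies*

$$\|\hat\theta-\theta\|^2\le(\tau_r\sqrt s+\sqrt\Sigma)^2+\Sigma+144\,\Xi\log p+o(s).$$

*Proof.* Every block contributes at most $144\log p$. Main effects outside $S$ are never kept, so main effects contribute $O(k\log p)=o(s)$.

Edges of $G$ not inside $S$ belong to $N_b$, so Lemma A.1 applies. Kept pairs outside $E^*$ are edges of $N_r$ inside $\hat S$. There are at most $\Lambda(16k^2p^{\eta-r}+8k)=o(s/\log p)$ of them. Kept pairs in $E^*$ contribute at most $\Sigma$.

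A dropped pair of $E^*$ that lies inside $\hat S$, or is not large, has $\|\theta_e\|\le\tau_r+\|Z_e\|$. These pairs give the first term.

The remaining pairs are large and meet $S\setminus\hat S$. By Lemma A.1 and (A.1), their number is at most

$$\sum_{j\in S\setminus\hat S}\deg_j\le\Xi+2k\Delta p^{\omega+\eta}\le\Xi+O(sp^{-\eta}).\qquad∎$$

The last lemma concerns a prior in which the variables of the strong gate are independent. Let $z_j\sim\mathrm{Bern}(\pi)$ and $z_{jl}\sim\mathrm{Bern}(\rho)$, with $0<\pi,\rho\le1/2$, and put $\xi_{jl}=z_jz_lz_{jl}$. Given these, draw $Y_e$, $e\in\mathcal I$, independently: from $Q_1$ if $\xi_e=1$ and from $Q$ otherwise. Here $Q_1\ll Q$ are arbitrary laws, with $L=dQ_1/dQ$. Fix the root edge $o=\{1,2\}$.

**Lemma A.4.** *Let $1<t\le2$ and $\zeta=\rho^t\,\mathbb E_QL^t$. Suppose that, for a constant $c\in(0,1]$,*

$$\zeta\max\{D,\ p\pi^t\}\le p^{-c}.$$

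*Then every sum $T$ of square-integrable functions of at most $D$ blocks satisfies*

$$(\mathbb E[T\xi_o])^2\le C\pi^{2t}\zeta\;\mathbb ET^2.$$

*Proof.* We construct $u$ with $\mathbb E[T\xi_o]=\mathbb E[Tu]$ for all such $T$, and with $\mathbb Eu^2\le C\pi^{2t}\zeta$. Cauchy–Schwarz then gives the result. The idea is to represent each local pattern with its gates either closed or open, according to which explanation is more likely.

*Step 1: an expansion.* Let $\mathcal H$ be the family of connected edge sets containing $o$. For $H\in\mathcal H$, write $V_H$ for its vertex set, $v_H=|V_H|$ and $m(H)=|H|-1$. Define

$$\ell_e=\rho(L(Y_e)-1),\qquad w_H=\pi^{v_H}\prod_{e\in H}\rho L(Y_e),\qquad\Pi_H=\prod_{e\in H\setminus\{o\}}(I-\mathbb E_{Y_e\sim Q}).$$

For a function $\varphi$ of $Y_H$, define the following signed densities relative to $Q^{\mathcal I}$. The expectations are over the vertex gates.

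$$\mathrm{Off}_H(\varphi)=\varphi\;\mathbb E\Big[\prod_{\{j,l\}}(1+z_jz_l\ell_{jl})\,\Big|\,z_{V_H}=0\Big],$$

$$\mathrm{On}_H(\varphi)=\varphi\;\mathbb E\Big[\prod_{\{j,l\}\notin H}(1+z_jz_l\ell_{jl})\,\Big|\,z_{V_H}=1\Big].$$

Expand the second product over edge sets $K$, and group the terms by the component $H'$ of $H\cup K$ that contains $o$. The rest of $K$ is an arbitrary edge set avoiding $V_{H'}$. Therefore

$$\mathrm{On}_H(\varphi)=\sum_{H'\in\mathcal H,\ H'\supseteq H}\mathrm{Off}_{H'}\Big(\varphi\,\pi^{v_{H'}-v_H}\prod_{e\in H'\setminus H}\ell_e\Big).$$

Centering $\rho L(Y_e)$ gives $\ell_e$. So for every bounded function $a$ of $Y_H$,

$$\mathrm{On}_H(\Pi_H(aw_H))=\sum_{H'\supseteq H}\mathrm{Off}_{H'}(\Pi_{H'}(aw_{H'})).\tag{A.3}$$

Moreover, $\mathbb E[T\xi_o]=\mathbb E_Q[T\,\mathrm{On}_{\{o\}}(w_{\{o\}})]$.

Suppose that bounded functions $a_H,\bar a_H$ of $Y_H$ satisfy

$$\bar a_H+\sum_{K\in\mathcal H,\ K\subseteq H}a_K=1\qquad(H\in\mathcal H).\tag{A.4}$$

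Then (A.3) gives

$$\mathrm{On}_{\{o\}}(w_{\{o\}})=\sum_H\mathrm{Off}_H(\Pi_H(\bar a_Hw_H))+\sum_H\mathrm{On}_H(\Pi_H(a_Hw_H)).$$

Terms with $m(H)>D$ integrate to zero against $T$, because each summand of $T$ omits a centered block. Hence we may take $u=u_0+u_1$, where

$$u_0=\sum_{m(H)\le D}\frac{\mathbf 1\{z_{V_H}=0\}}{(1-\pi)^{v_H}}\,\Pi_H(\bar a_Hw_H),\qquad u_1=\sum_{m(H)\le D}\frac{\mathbf 1\{z_{V_H}=1\}}{\pi^{v_H}}\,\frac{\Pi_H(a_Hw_H)}{\prod_{e\in H}(1+\ell_e)}.$$

*Step 2: norms.* Within each sum the terms are orthogonal. Indeed, given the vertex gates the blocks are independent, with law $Q$ or $(1+\ell)Q$. If $e\in H\setminus H'$, the term for $H$ is centered in $Y_e$ under the relevant law, while the term for $H'$ does not involve $Y_e$.

The operator $I-\mathbb E_Q$ is a contraction on $L^2(Q)$. On $L^2(Q/(1+\ell))$ its norm is below 3, because $(\mathbb E_Q\varphi)^2\le\mathbb E_Q[\varphi^2/(1+\ell)]$ and $1/(1+\ell)\le2$. Using also $\rho L\le1+\ell$, we get

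$$\mathbb Eu_0^2\le\sum_{m(H)\le D}2^{v_H}\,\mathbb E_Q[\bar a_H^2w_H^2],\qquad\mathbb Eu_1^2\le\sum_{m(H)\le D}9^{m(H)}\,\mathbb E_Q[a_H^2w_H].\tag{A.5}$$

*Step 3: coefficients.* We would like to pay $\min(w_H^2,w_H)\le w_H^t$ for each $H$. Solving (A.4) one set at a time gives only factorial bounds on the coefficients, which loses the exponent of $D$. We instead solve it in bands of sizes.

Put $\epsilon=c/4$, $m_0=0$ and $m_{i+1}=\lfloor(1+\epsilon)m_i\rfloor+1$. Band $i$ consists of the $H\in\mathcal H$ with $m_i\le m(H)<m_{i+1}$. Having treated the earlier bands, set for $H$ in band $i$

$$\chi_H=1-\sum_{K\subseteq H\text{ in earlier bands}}a_K,\qquad\bar a_H=\chi_H\mathbf 1\{w_H\le1\}.$$

For any edge set $K\ni o$, let $K^\circ$ be its component containing $o$. Put $\phi_i(K)=\chi_{K^\circ}\mathbf 1\{w_{K^\circ}>1\}$ if $K^\circ$ is in band $i$, and $\phi_i(K)=0$ otherwise. For $H$ in band $i$, define

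$$a_H=\sum_{o\in K\subseteq H}(-1)^{|H\setminus K|}\phi_i(K).$$

The same alternating sum vanishes when $m(H)<m_i$. It also vanishes when $H$ is disconnected, as one sees by toggling an edge outside $H^\circ$. By Möbius inversion, the $a_K$ with $K\subseteq H$ in band $i$ therefore sum to $\chi_H\mathbf 1\{w_H>1\}$. This proves (A.4).

If $A\ge1$ bounds the coefficients in earlier bands, then $|\chi_H|\le2^{m(H)}A$ and $|a_H|\le4^{m(H)}A\le16^{m_i}A$. Since $\sum_{i'\le i}m_{i'}\le(1+1/\epsilon)m_i$, induction gives

$$|a_H|,\ |\bar a_H|\le C^{m(H)}.$$

*Step 4: summation.* If $\bar a_H\ne0$, then $w_H^2\le w_H^t$. If $a_H\ne0$, then some $K\in\mathcal H$ has $K\subseteq H$, $w_K>1$ and $|H\setminus K|\le\epsilon m(K)$. For any $K\subseteq H$ in $\mathcal H$, integrating out $H\setminus K$ gives

$$\mathbb E_Q[w_H\mathbf 1\{w_K>1\}]\le\mathbb E_Q[w_K\mathbf 1\{w_K>1\}]\le\mathbb E_Qw_K^t.$$

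Each $K$ is used by at most $p^{2\epsilon m(K)}$ sets $H$. So (A.5) yields

$$\mathbb Eu^2\le C\sum_{m\le D}(Cp^{2\epsilon})^m\sum_{K\in\mathcal H,\ m(K)=m}\mathbb E_Qw_K^t.$$

A set $K$ with $m(K)=m$ has $j+2$ vertices for some $j\le m$, and then $\mathbb E_Qw_K^t=\pi^{t(j+2)}\zeta^{m+1}$. For $m\ge1$, the number of such sets is at most

$$\frac{p^j}{j!}\cdot\frac{(m+2)^{2m}}{m!}\le C^mp^jm^{m-j},$$

where we used $m^m/m!\le\exp(m)$ and $m^j/j!\le\exp(m)$. The inner sum is thus at most $\pi^{2t}\zeta\,(C\zeta\max\{D,p\pi^t\})^m$. We conclude that

$$\mathbb Eu^2\le C\pi^{2t}\zeta\sum_{m\ge0}(Cp^{-c/2})^m=O(\pi^{2t}\zeta).\qquad∎$$

### A.3 Proof of Theorem 1

*Part 1.* Fix $0<r<r'<r''<1-\gamma$ and $\epsilon\in(0,1)$. Let $E^*$ have $s$ edges on $k$ vertices, with maximum degree at most $3s/k$. Give these interactions norm $\tau_r$, and set all other blocks to zero. With probability tending to one:

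- fewer than $\epsilon s$ edges of $E^*$ have $\|Y_e\|>\tau_{r'}$, by Markov's inequality;
- at least $p^{2-r''-o(1)}$ other pairs have $\|Y_e\|\ge\tau_{r''}$, by binomial concentration.

On this event, suppose that for some $\lambda,\lambda'$ a maximizer $(V,F)$ has loss at most $(1-\epsilon)s\tau_r^2$. Then $|F\cap E^*|\ge\epsilon s$, so $|V|\ge\epsilon k/3$. Every selected pair has $\|Y_e\|^2\ge\lambda'$, so $\lambda'\le\tau_{r'}^2$. Also $\|\hat\theta\|\le2\|\theta\|$, so

$$0\le\Psi(V,F)\le4s\tau_r^2-\lambda|V|.$$

It follows that $\lambda=O(p^\gamma\log p)$.

Now select all features, and all pairs with $\|Y_e\|\ge\tau_{r''}$. This gives

$$\Psi\ge p^{2-r''-o(1)}-O(p^{1+\gamma}\log p)>4s\tau_r^2,$$

which contradicts optimality. Letting $\epsilon\downarrow0$ and $r\uparrow1-\gamma$ proves Part 1.

*Part 2.* Work on the event of Lemma A.2, with $a=r$ and $\eta<r-1+\gamma$. Then $N_r$ has maximum degree at most $p^{\gamma-c}$ for some $c>0$. Every pair in $F\setminus E^*$ belongs to $N_r$ and meets $V$. Comparison with the admissible choice $(S,F\cap E^*)$ gives

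$$0\le\lambda k-|V|\big(\lambda-36(1+p^{\gamma-c})\log p\big).$$

So $|V|\le2k$, and kept blocks outside $S\cup E^*$ contribute $o(s)$ to the loss.

Comparison with $(V\cup S,F\cup E^*)$ shows that the dropped blocks of $S\cup E^*$ have $\sum\|Y_e\|^2\le\lambda k+\lambda's$. The loss is therefore at most

$$\big(\sqrt{\lambda k+\lambda's}+\sqrt\Sigma\big)^2+\Sigma+o(s).$$

Since $\mathbb E\Sigma=O(s)$, this has expectation $(1+o(1))s\tau_r^2$.

On every outcome, comparison with the full model gives $\|Y-\hat\theta\|^2\le p^3$. The loss is thus always at most $2\|Z\|^2+2p^3$, and by Cauchy–Schwarz the exceptional event contributes $o(1)$. For the weak gate, all comparisons remain admissible when $\theta\in\Theta_{\rm weak}$. ∎

### A.4 Proof of Theorem 2

A large interaction belongs to $G$ whenever $\langle Z_e,\theta_e\rangle/\|\theta_e\|\ge\tau_b-\tau_r$. These events are independent, and each has probability $p^{-\omega+o(1)}$.

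By Chebyshev's inequality, a vertex with $\deg_j\ge p^{\omega+\eta}$ contributes to $\Xi$ with probability $o(1)$. The other vertices contribute at most $kp^{\omega+\eta}=o(s)$ in total. Hence $\mathbb E\Xi=o(s)$.

Apply Lemmas A.2 and A.3, together with $\mathbb E\Sigma=O(s)$. The exceptional event is handled as in Sec. A.3, since again $\|Y-\hat\theta\|^2\le p^3$. We obtain $\limsup\mathcal R\le r$, and $r$ may be taken arbitrarily close to $r^*(\delta)$. ∎

### A.5 Proof of Theorem 3

The bound $\kappa-\gamma$ holds for all estimators. So assume that $r_1:=(g-\gamma)(1-g)/g$ exceeds $\kappa-\gamma$. As $g\le\kappa$, this forces $g<1/2$. Hence $t=1/(1-g)$ lies in $(1,2)$.

Fix $0<r<r_1$ and $\epsilon\in(0,1)$. Use the prior of Lemma A.4 with

$$\pi=(1-\epsilon)k/p,\qquad\rho=2s/k^2.$$

Let the first coordinate of $\theta_e$ be $\tau_r\xi_e$, and let all other coefficients be zero. The main-effect observations are independent noise. Averaging over them increases neither the risk nor the degree.

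Here $\mathbb E_QL^t=p^{t(t-1)r}$, so

$$\zeta p\pi^t\asymp p^{\,1-t(1-\gamma)+t(t-1)r}=p^{-t(t-1)(r_1-r)}.$$

Since $g\le\nu$, we also have $p\pi^t\gtrsim p^{1-(1-\kappa)/(1-\nu)}=p^\delta$. Thus Lemma A.4 applies whenever $1\le D\le p^{\delta+o(1)}$. Furthermore,

$$\frac{\pi^{2t}\zeta}{\pi^2\rho}=\zeta p\pi^t\cdot\frac{\pi^{t-1}}{p\pi\rho}\to0.$$

For every nonzero $T$ of degree at most $D$, it follows that

$$\mathbb E(T-\xi_o)^2\ge\mathbb E\xi_o-\frac{(\mathbb E[T\xi_o])^2}{\mathbb ET^2}\ge(1-o(1))\pi^2\rho,$$

and the final bound is trivial for $T=0$. Summing over pairs, the Bayes risk is at least $(1-o(1))(1-\epsilon)^2s\tau_r^2$.

It remains to handle the prior mass outside $\Theta$. Chernoff bounds, first for the vertices and then for the edges, show that this mass is $O(\exp(-c'k))$ for some $c'>0$.

Let $\bar R$ be the maximal unnormalized risk on $\Theta$. As a function of $\xi\in\{0,1\}^{\mathcal I}$, the risk is a multilinear polynomial of degree at most $2D$. Every $\xi$ with at most $2D$ ones gives a point of $\Theta$. By Möbius inversion, the coefficients of the polynomial are at most $2^{2D}\bar R$ in absolute value. The risk is therefore at most $(2p^2)^{2D}\bar R$ for every $\xi$.

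Since $D\log p=o(k)$, the Bayes risk is at most $(1+o(1))\bar R$. Let $\epsilon\downarrow0$ and $r\uparrow r_1$. ∎

## B Extension to Random Designs: Proof of Theorem 4

We reduce to Lemma A.3 by debiasing a pilot estimate, in the manner of [20]. "With high probability" means with probability tending to one.

**Pilot.** We use two published facts.

- For a uniformly bounded orthonormal system of $N$ functions, $n_0\ge Cu\log^4N$ samples make the restricted isometry constant of order $3u$ smaller than any prescribed constant, with high probability [9, Theorem 12.31].
- Under this property, the Dantzig selector estimates a $u$-sparse vector with squared error $O(\sigma^2u\log N/n_0)$, with high probability [4, Theorem 1.1].

Apply these with $u=dk+d^2s$ to $n_0=\lceil n/\log p\rceil$ samples. Keep the $u$ largest coefficients, which changes the error by at most a constant factor. This gives an $O(s)$-sparse $\tilde f$, with coefficients $\tilde\beta$, such that $\|\tilde f-f\|_{L^2}\le\sigma p^{-c/4}$.

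From now on, $n$ counts the remaining samples, which changes it by a factor $1-o(1)$. Let $\theta$ be $\sqrt n/\sigma$ times the coefficients of $f$, and put

$$Y_e=\frac{\sqrt n}\sigma\tilde\beta_e+\frac1{\sigma\sqrt n}\sum_i\psi_e(x_i)\big(y_i-\tilde f(x_i)\big),\qquad Z^0_e=\frac1{\sqrt n}\sum_i\varepsilon_i\psi_e(x_i).$$

Write $Z=Y-\theta$. Then $Z_e-Z_e^0$ is $n^{-1/2}$ times a sum of centered copies of $\psi_e(f-\tilde f)/\sigma$. These have standard deviation $O(p^{-c/4})$ and size $O(\sqrt s\,p^{-c/4})$. Bernstein's inequality gives $\max_e\|Z_e-Z_e^0\|\le1$ with high probability.

**Bounds on $\Sigma$ and $\Xi$.** With high probability, the empirical Gram matrix of the whole basis is entrywise within $n^{-1/4}$ of the identity. Given such a design, $Z^0$ is Gaussian with that covariance. Hence $\max_e\|Z_e\|\le6\sqrt{\log p}$ and $\Sigma\le s\sqrt{\log p}$ with high probability.

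A large interaction belongs to $G$ if $\langle Z_e^0,\theta_e\rangle/\|\theta_e\|$ lies in $\tau_b-\tau_r+[1,2]$. Since $n^{-1/4}\log p\to0$, the one- and two-dimensional densities of these variables on this range are $1+o(1)$ times standard Gaussian densities. The Chebyshev argument of Sec. A.4 therefore gives $\Xi=o(s)$ with high probability.

**Sparsity of the noise graphs.** Fix $a\in\{r,b\}$, and now write $q=p^{\eta-a}$ and $h=\lceil20/\eta\rceil$. It suffices to show that $N=\{e\in\mathcal I:\|Z^0_e\|\ge\tau_a-1\}$ is $q$-sparse.

Let $\psi_A$ stack the $\psi_j$, $j\in A$. Call $A\subseteq[p]$ *regular* if $\max_i|\varepsilon_i|\le\log n$ and $n^{-1}\sum_i\varepsilon_i^2\psi_A(x_i)\psi_A(x_i)^\top$ is entrywise within $n^{-1/4}$ of the identity. With high probability $[p]$ is regular, and then so are all its subsets.

Fix $A$, and condition on $\varepsilon$ and the features in $A$, on an outcome where $A$ is regular. The neighborhoods in $A$ of the vertices $v\notin A$ are now independent.

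Take an $h$-set $A_0\subseteq A$ and matrices $U_j$ of unit Frobenius norm. The sum $\sum_{j\in A_0}\langle U_j,Z^0_{jv}\rangle$ consists of $n$ independent centered terms of size $O(\log n/\sqrt n)$, with total variance $h+o(1)$. Bernstein's inequality and a sufficiently fine fixed net of the $U_j$ give

$$\mathbb P(v\text{ is adjacent to all of }A_0)\le(qp^{-\eta/2})^h.\tag{B.1}$$

First take $A=[p]\setminus\{v\}$. Markov's inequality for $\binom{\deg v}h$ shows that $\deg v>\Lambda pq$ has conditional probability at most $p^{-10}$. This gives the degree bound.

Next take $1\le|A|\le1/q$. By (B.1), each $v\notin A$ has $h$ or more neighbors in $A$ with conditional probability at most $p^{-10}$. So $|A|$ such vertices exist with conditional probability at most $p^{-9|A|}$. A union bound over $A$ shows that, with high probability,

$$\text{whenever }|A|\le1/q,\text{ at most }2|A|\text{ vertices have }h\text{ or more neighbors in }A.\tag{B.2}$$

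Now let $A$ be arbitrary and $y\ge16h\max(1,q|A|)$. Let $B_y$ be the set of vertices with at least $y$ neighbors in $A$. If $B_y$ is nonempty, then

$$m:=\lceil8h|A|/y\rceil\le16h|A|/y\le\min(|A|,1/q).$$

By Chebyshev's inequality, a uniform $m$-subset of $A$ contains at least $h$ neighbors of a given $v\in B_y$ with probability at least $1/2$. So (B.2) gives $|B_y|\le4m\le64h|A|/y$. Summing over integers $y$,

$$N(A,B)\le16h\max(1,q|A|)\,|B|+64h|A|(1+\log p).$$

Thus $N$ is $q$-sparse.

All hypotheses of Lemma A.3 now hold with high probability, so $\|\hat\theta-\theta\|^2\le(r+o(1))\,2s\log p$. Multiplying by $\sigma^2/n$ and taking $r$ close to $r^*(\delta)$ proves the theorem. ∎
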